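# Sharp Limits on Noise Rejection in the Online Adaptation of Spectrally Normalized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep neural network (DNN) can be adapted online by applying a super-twisting law to its last layer. Elkins and Fahimi bound the effect of a noisy input derivative by the noise amplitude times the spectral normalization constant. We determine how far this bound can be improved when the noise has frequency $\omega$. Over ReLU networks with $L\ge3$ layers and arbitrary width, the worst mean prediction error on a fixed horizon, averaged over the operating point, is

$$\Big(\min_{0\le\theta<1/2}\omega^{-\theta}\sec^{L-1}(\pi\theta)\Big)^2,$$

up to logarithmic factors and an arbitrarily small change in the outer exponent. A similar formula gives the peak error when the noise acts along the motion. Both errors vanish at high frequency if and only if $L=o(\log^2\omega)$. The upper bounds rest on a sharp inequality: the gain of the ReLU in the Sobolev seminorm of order $1+\theta$ is exactly $\sec(\pi\theta)$. The lower bounds come from networks that nearly attain this gain layer after layer.

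## 1 Introduction

DNNs that model dynamical systems are often deployed under conditions that differ from their training data. Elkins and Fahimi [1] respond by evolving the last layer so that the prediction error obeys the super-twisting algorithm (STA). Their law cancels the change $\Gamma$ in the output caused by the moving input $x$. If only an estimate $\dot{\hat x}$ of $\dot x$ is available, a perturbation remains. For a network spectrally normalized to level $\gamma$, they bound it by

$$|\Gamma-\hat\Gamma|\le\gamma\,|\dot x-\dot{\hat x}|.\tag{1}$$

The noise in their simulations is $10\sin(20\pi t)$. Such a signal has a small integral, as does differentiated measurement noise, so one expects (1) to be pessimistic. However, the noise is multiplied by the network Jacobian before it is integrated. A Jacobian that switches in step with the noise turns an oscillation into a persistent disturbance.

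In this work, we determine how much of this rectification spectral normalization permits. For $N,\omega\ge1$, define

$$\rho_L(N)=\min_{0\le\theta<1/2}N^{-\theta}\sec^{L-1}(\pi\theta),\qquad h_L(\omega)=\min_{0\le\theta<1/2}\big(\omega^{-\theta}\sec^{L-1}(\pi\theta)\big)^{1/(1+\theta)}.\tag{2}$$

Theorem 5.7 shows that the worst mean and peak errors are essentially $\rho_L(\omega)^2$ and $h_L(\omega)^2$, uniformly in depth. Corollary 5.5 shows that $1/\rho_L(N)$ is essentially the smallest $\gamma$ that allows all 1-Lipschitz targets to be fitted to accuracy $1/N$. Thus one function describes both the slack in (1) and the cost of lowering its constant.

## 2 Motivating Example

Consider the scalar input $x(t)=t$ with $\dot{\hat x}=1+\delta\sin\omega t$. For a fixed network $f$, the perturbation is

$$\Gamma-\hat\Gamma=-\delta f'(t)\sin\omega t.$$

If $f$ is affine, its integral is $O(1/\omega)$. If $f$ contains the ripple $A\cos(\omega x)/\omega$, the perturbation contains $\delta A\sin^2\omega t$, which has mean $\delta A/2$. The ripple has height $A/\omega$, so it is barely visible in the training error.

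The Lipschitz bound alone allows $A=\gamma$. With one hidden layer, $f'$ has total variation at most $\gamma$ [6], which forces $A=O(\gamma/\omega)$. We will see that with $L\ge3$ layers the largest possible $A$ is about $\gamma\rho_L(\omega)$.

## 3 Related Work

The STA rejects a perturbation with a small integral, because such a perturbation is equivalent to small measurement noise [2]. This does not cover the rectified perturbation above. Our closed-loop analysis uses a Lyapunov function of the form in [3] and the homogeneity argument of [4].

Limitations of spectrally normalized ReLU networks were found in [5, 6]. Goujon [7] and Murari, Furuya and Schönlieb [8] proved that these networks are nevertheless dense in the 1-Lipschitz maps when depth is unrestricted. Depth-dependent errors, including that for the absolute value, are studied in [9]. Approximation under other weight norms is treated in [10, 11]. Our example in Section 6 combines Telgarsky's folding construction [12] with the known fact that deep normalized networks approximate the absolute value [7–9].

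Bourdaud and Meyer [13] and Oswald [14] proved that $u\mapsto u_+$ is bounded on $H^s$ for $1<s<3/2$. Musina and Nazarov [15] computed the inner product of $u_+$ and $u_-$ in this range. We are not aware of an earlier determination of the best constant. Its value matters here because it is raised to the power $L-1$. Our proof uses a classical Hardy inequality [16], transferred to intervals by inversion as Loss and Sloane [17] do for $s<1$. Our construction borrows exponential tilting from the proof of Cramér's theorem.

Building on these works, we aim to:

1) Find the sharp smoothness bound on $\Gamma$ implied by spectral normalization.

2) Construct networks that attain its exponential rate in the depth.

3) Deduce matching error bounds for the update law of [1].

## 4 Background

This section fixes the network class, the update law and the seminorms. Constants $c,C>0$ may change from line to line. They never depend on depth, width or frequency.

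### 4.1 Spectrally Normalized DNNs

Let $\phi(z)=z_+$ act coordinatewise. Write $\mathcal N(L,\gamma)$ for the scalar networks

$$f(x)=W_L\phi(W_{L-1}\cdots\phi(W_1x+b_1)\cdots+b_{L-1})+b_L,\qquad x\in\mathbb R^n,$$

with spectral norms $\|W_i\|\le\gamma^{1/L}$, as enforced by Algorithm 1 of [1]. Biases and finite widths are unrestricted.

A *$k$-layer feature map* is a composition of $k$ maps $z\mapsto\phi(Wz+b)$ with $\|W\|\le1$. By positive homogeneity, $\mathcal N(L,\gamma)$ consists exactly of the functions $w\Psi+b_L$, where $\Psi$ is an $(L-1)$-layer feature map and $|w|\le\gamma$.

We write $D\Psi$ for the matrix given by the chain rule with $\phi'(0)=1$. It has spectral norm at most one and equals the Jacobian almost everywhere. Along a Lipschitz path, $\frac{d}{dt}\Psi(x)=D\Psi(x)\dot x$ for almost every $t$.

### 4.2 The Super-Twisting Update

Let $y(t)$ be the target, and put $e_1=f(x)-y$ and $e_2=\hat z_2-\dot y$. With $\Gamma=wD\Psi\,\dot x$ and $\hat\Gamma=wD\Psi\,\dot{\hat x}$, the law of [1] is

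$$\dot b_L=\tfrac12\big(-k_1|e_1|^{1/2}\operatorname{sign}e_1-\hat\Gamma+\hat z_2\big),\qquad \dot w=\dot b_L\frac{\Psi^T}{|\Psi|^2},\qquad \dot{\hat z}_2=-k_2\operatorname{sign}e_1.\tag{3}$$

Solutions are taken in the sense of Filippov. With $p_1=\Gamma-\hat\Gamma$, they satisfy

$$\dot e_1=-k_1|e_1|^{1/2}\operatorname{sign}e_1+e_2+p_1,\qquad \dot e_2=-k_2\operatorname{sign}e_1-\ddot y.\tag{4}$$

We assume $|\ddot y|\le D_y$ and fix positive gains with

$$k_2>D_y,\qquad k_1^2>2(k_2+D_y).\tag{5}$$

### 4.3 Fractional Seminorms

For a Lipschitz map $u$ that equals one constant outside a compact set, define

$$[u]_\theta^2=\int|\xi|^{2\theta}\,|\widehat{Du}(\xi)|^2\,d\xi,$$

using the unitary Fourier transform and summing over components. Let $\langle\cdot,\cdot\rangle_\theta$ be the associated bilinear form. Put $s=1+\theta$, let $\mathsf G$ and $\mathsf B$ be Euler's gamma and beta functions, and set

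$$\kappa=\frac{\mathsf G(2s+1)\sin\pi\theta}{\pi},\qquad B_0=\mathsf B(s+\tfrac12,s+\tfrac12),\qquad M_0=\frac{\mathsf G(s+\frac12)^2}{\pi}.$$

Note that $\kappa B_0=M_0\sin\pi\theta$. We use the identity

$$\langle v,v'\rangle_\theta=\kappa\iint\frac{v(t)v'(r)}{|t-r|^{1+2s}}\,dt\,dr.\tag{6}$$

By [15, Theorems 1 and 2], it holds in two cases:

- $0<\theta<1/2$ and $(v,v')=(u_+,u_-)$ for some $u\in H^s(\mathbb R)$;
- $0<\theta\le1/2$ and the two functions $v,v'\in H^s(\mathbb R)$ have disjoint compact supports.

Finally, (2) gives, for $K\ge1$ and $h=h_L(\omega)$,

$$N^{-1/2}\le\rho_L(N)\le1,\quad K^{-1/2}\rho_L(N)\le\rho_L(KN)\le\rho_L(N),\quad \omega^{-1/3}\le h=\rho_L(\omega h).\tag{7}$$

## 5 Limits of Online DNN Updates Under Spectral Normalization

### 5.1 Case I: Known $\dot x$

We first bound how quickly the exact term $\Gamma$ can oscillate. For $I=(a,b)$, let $d_I(t)=|(t-a)(b-t)|/(b-a)$ on all of $\mathbb R$. Piecewise linear functions below are continuous and have finitely many pieces.

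**Lemma 5.1.** *Suppose $0<\theta\le1/2$ and $\chi\in C_c^\infty(\mathbb R)$. Let $v(t)=t^{s-1/2}\chi(\log t)$ for $t>0$, and $v=0$ otherwise. Then*

$$[v]_\theta^2=\int M(\xi)|\hat\chi(\xi)|^2d\xi,\qquad M(\xi)=\frac{\mathsf G(s)^2}{|\mathsf B(s,\frac12+i\xi)|^2}\ge M(0)=M_0.\tag{8}$$

*Further, if $\theta<1/2$, every piecewise linear $v$ vanishing outside $I$ satisfies*

$$[v]_\theta^2\ge M_0\int_Iv^2d_I^{-2s}.\tag{9}$$

*Proof.* Let $g$ be the Riemann–Liouville derivative of $v$ of order $s$, so that $\hat g=(i\xi)^s\hat v$. It vanishes for $t\le0$, and

$$\|g\|_2=[v]_\theta,\qquad v(t)=\mathsf G(s)^{-1}\int_0^t(t-r)^{s-1}g(r)\,dr.$$

Write $g(t)=t^{-1/2}\psi(\log t)$. Then $\|\psi\|_2=\|g\|_2$ and

$$\chi(z)=\mathsf G(s)^{-1}\int_0^1(1-r)^{s-1}r^{-1/2}\psi(z+\log r)\,dr.$$

Taking Fourier transforms gives the identity in (8). The inequality follows from the beta integral. In particular, $[v]_\theta^2\ge M_0\int v^2t^{-2s}dt$.

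Since $M$ is even, the inversion $v^*(t)=t^{2s-1}v(1/t)$, which reflects $\chi$, preserves the seminorm. If $v\in C_c^\infty(0,1)$, then $v^*$ is supported in $(1,\infty)$. The half-line inequality based at $1$ gives

$$[v]_\theta^2\ge M_0\int_1^\infty\frac{v^*(t)^2}{(t-1)^{2s}}\,dt=M_0\int_0^1\frac{v(t)^2}{(t(1-t))^{2s}}\,dt.$$

Translation and scaling handle any interval. For piecewise linear $v$, apply this to mollifications on slightly larger intervals and use Fatou's lemma. ∎

**Lemma 5.2.** *(i) Suppose $0\le\theta<1/2$, and $u:\mathbb R\to\mathbb R$ is piecewise linear and equal to one constant outside a compact set. Then*

$$[u_+]_\theta\le\sec(\pi\theta)\,[u]_\theta.$$

*(ii) Fix $0\le\chi\in C_c^\infty(\mathbb R)$ with $\|\chi\|_2=1$. Let $v_\theta(t)=t^{s-1/2}\chi(R^{-1}\log t)$ for $t>0$, extended by zero, and let $\check v_\theta(t)=v_\theta(-t)$. As $R\to\infty$, uniformly in $0<\theta\le1/2$,*

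$$\frac{\langle v_\theta,\check v_\theta\rangle_\theta}{\sin(\pi\theta)\,[v_\theta]_\theta^2}\longrightarrow1.$$

*Proof.* (i) The case $\theta=0$ is immediate, so let $\theta>0$. We may assume $u$ has compact support. Indeed, multiplying by a trapezoidal cutoff dilated by $R$ changes $u$ and $u_+$ by terms of seminorm $O(R^{-1/2-\theta})$.

The set $\{u\ne0\}$ is a finite union of disjoint open intervals. Put $d=d_I$ on each such interval $I$. By (6), the pieces of $u_+$ on different intervals have nonnegative inner products, and likewise for $u_-$. Hence (9) gives

$$[u_\pm]_\theta^2\ge M_0\int u_\pm^2d^{-2s}.\tag{10}$$

If $r$ lies in another interval $I'$, then

$$d(r)\le\operatorname{dist}(r,\partial I')\le\operatorname{dist}(r,I)\le d_I(r).$$

For $t\in I=(a,b)$ we also have

$$\int_{\mathbb R\setminus I}\frac{d_I(r)^{s-1/2}}{|t-r|^{1+2s}}\,dr=B_0\,d_I(t)^{-s-1/2}.\tag{11}$$

To verify (11), substitute $m(r)=(r-a)/(b-r)$. This map sends the exterior of $I$ to the negative half-line, with $d_I=|m|/m'$ and $|m(t)-m(r)|^2=m'(t)m'(r)|t-r|^2$. The integral becomes

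$$m'(t)^{s+1/2}\int_0^\infty z^{s-1/2}(m(t)+z)^{-1-2s}dz,$$

which equals the right side of (11).

Apply Cauchy–Schwarz in (6), giving $u_+(t)^2$ the weight $(d(r)/d(t))^{s-1/2}$ and $u_-(r)^2$ its reciprocal. By (11) and (10),

$$\langle u_+,u_-\rangle_\theta\le\kappa B_0\Big(\int u_+^2d^{-2s}\Big)^{1/2}\Big(\int u_-^2d^{-2s}\Big)^{1/2}\le\sin(\pi\theta)[u_+]_\theta[u_-]_\theta.$$

Therefore

$$[u]_\theta^2\ge[u_+]_\theta^2+[u_-]_\theta^2-2\sin(\pi\theta)[u_+]_\theta[u_-]_\theta\ge\cos^2(\pi\theta)[u_+]_\theta^2.$$

(ii) By (8), $R^{-1}[v_\theta]_\theta^2=\int M(\xi/R)|\hat\chi(\xi)|^2d\xi\to M_0$. Convergence is uniform because $M$ is continuous in $(s,\xi)$ and is $O(1+|\xi|^3)$ for $1\le s\le3/2$. In logarithmic variables, (6) gives

$$\frac{\langle v_\theta,\check v_\theta\rangle_\theta}{\kappa R}=\iint\big(2\cosh\tfrac z2\big)^{-1-2s}\chi(r)\chi(r+z/R)\,dr\,dz\longrightarrow B_0,$$

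again uniformly. Now use $\kappa B_0=M_0\sin\pi\theta$. ∎

**Theorem 5.3.** *Suppose $\Psi$ is an $(L-1)$-layer feature map, $X\in C_c^2(\mathbb R^m;\mathbb R^n)$ and $0\le\theta<1/2$. Then*

$$[\Psi\circ X]_\theta\le\sec^{L-1}(\pi\theta)\,[X]_\theta.$$

*For a single ReLU, the constant $\sec(\pi\theta)$ is optimal.*

*Proof.* Let $m=1$. For piecewise linear $X$, apply Lemma 5.2(i) to each neuron and sum the squares. The affine steps do not increase the seminorm.

For $X\in C_c^2$, take linear interpolants with mesh $r$. The derivative of the interpolation error has $L^2$ norm $O(r)$ and total variation $O(1)$. Splitting the Fourier integral at $|\xi|=1/r$ shows that the squared seminorm of the error is $O(r^{1-2\theta})$. Fatou's lemma then gives the bound for $X$.

For $m>1$, integrate the one-dimensional inequality over all lines parallel to a unit vector $\mathbf e$. This gives the inequality with Fourier weight $|\xi\cdot\mathbf e|^{2s}$. Averaging over $\mathbf e$ turns this weight into a constant times $|\xi|^{2s}$.

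Optimality follows from Lemma 5.2(ii) with $X=v_\theta-\sin(\pi\theta)\check v_\theta$. ∎

For a fixed last layer, this says $\|\Gamma\|_{\dot H^\theta}\le\gamma\sec^{L-1}(\pi\theta)\|\dot x\|_{\dot H^\theta}$. The lemma of [1] gives the case $\theta=0$.

We need two local consequences. For any $x_0$, any $N\ge1$ and $|z|\le1/N$,

$$\int_{[0,1]^n}|D\Psi(x_0+\zeta+z)-D\Psi(x_0+\zeta)|^2d\zeta\le C\rho_L(N)^2.\tag{12}$$

If $x\in C^2(\mathbb R;\mathbb R^n)$ has $|\dot x|,|\ddot x|\le1$ and $\psi=\Psi\circ x$, then for $h\le1$ and $0<r\le h/N$,

$$\int_{t_0}^{t_0+h}|\dot\psi(t+r)-\dot\psi(t)|^2dt\le Ch\,\rho_L(N)^2.\tag{13}$$

Both follow from Theorem 5.3 and the Plancherel bound $\|Du(\cdot+z)-Du\|_2\le2|z|^\theta[u]_\theta$, after minimizing over $\theta$. For (12), take $X$ to be a cutoff of the identity and use $\Psi(x_0+\cdot)$. For (13), cut off $t\mapsto(x(t_0+ht)-x(t_0))/h$ and use the feature map $z\mapsto\Psi(x(t_0)+hz)/h$. In both cases $[X]_\theta\le C$ uniformly in $\theta$.

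### 5.2 Networks That Attain the Bound

A sharp one-layer inequality need not stay sharp under composition. We now show that this one does, on the exponential scale.

**Theorem 5.4.** *Suppose $K\subset\mathbb R^n$ is compact and $\eta>0$. There is $C=C(n,K,\eta)$ with the following property. Let $L\ge3$ and $N\ge3$, and let $F$ be smooth on $\mathbb R^n$ with $|\partial^\alpha F|\le N^{|\alpha|-1}$ for $0\le|\alpha|\le n+3$. Then $F$ is a uniform limit on $K$ of networks in $\mathcal N(L,Q_L(N))$, where*

$$Q_L(N)=(\log N)^C\rho_L(N)^{-1-\eta}.$$

*Proof.* **Step 1: wide layers.** Let $\mathcal A_k$ consist of the maps from a given compact domain into real Hilbert spaces that are uniform limits of maps $T\Psi+b$. Here $\Psi$ is a $k$-layer feature map and $T$ is a linear contraction. We use three rules.

(a) The class $\mathcal A_k$ is closed under uniform limits and affine contractions. It therefore contains any map with the same pairwise distances as one of its members.

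(b) If $(u,v)\in\mathcal A_k$ and $u$ takes values in a real $L^2$ space, then $(u_+,v)\in\mathcal A_{k+1}$. To see this, approximate $u$ by its projection onto finitely many disjoint indicator functions, and $v$ by a finite-dimensional projection. In the normalized indicator basis, the positive part is the coordinatewise ReLU. A large bias passes $v$ through unchanged. In particular, $\mathcal A_k\subset\mathcal A_{k+1}$.

(c) If $u_j\in\mathcal A_k$ and $(c_j)$ is a finite probability vector, then $(\sqrt{c_j}u_j)_j\in\mathcal A_k$, by running the networks in parallel. Hence the scalar members of $\mathcal A_k$ form a convex set.

Choose $T_0\ge1$ with $|x|\le T_0$ on $K$. For $0\le S\in L^1(\mathbb R)$, define the curve

$$u_S(t)=\Big(\sqrt{S(\lambda)}\,e^{-\lambda}(e^{ie^\lambda t}-1)\Big)_{\lambda\in\mathbb R}\in L^2(\mathbb R;\mathbb C),\qquad |t|\le T_0.$$

Thus $S$ describes how the squared speed is distributed over log-frequency. Call $S$ *$k$-reachable* if $u_S\in\mathcal A_k$. By (a), reachability passes to smaller nonnegative functions and to $L^1$ limits.

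**Step 2: neurons and profiles.** Fix $\beta\in(1/2,1)$ with $\beta^{-2}\le1+\eta$, and put $\tau=\sin(\beta\pi\theta)$. By Lemma 5.2(ii), we can fix $R$ so that $\langle v_\theta,\check v_\theta\rangle_\theta\ge\tau[v_\theta]_\theta^2$ for all $\theta\in[0,1/2]$. Set

$$g_\theta=\frac{v_\theta-\tau\check v_\theta}{[v_\theta-\tau\check v_\theta]_\theta},\qquad a_\theta(z)=2e^{3z}|\hat g_\theta(e^z)|^2,\qquad b_\theta(z)=2e^{3z}|\widehat{(g_\theta)_+}(e^z)|^2.$$

Since $[v_\theta-\tau\check v_\theta]_\theta^2\le(1-\tau^2)[v_\theta]_\theta^2$,

$$\int a_\theta e^{2\theta z}dz=1,\qquad\int b_\theta e^{2\theta z}dz\ge\sec^2(\beta\pi\theta).\tag{14}$$

Both $g_\theta$ and $(g_\theta)_+$ are smooth in $(\theta,t)$, with a common compact support. Therefore $a_\theta$, $b_\theta$ and their $\theta$-derivatives are uniformly $O(e^{-3|z|})$.

For $1\le k\le L$, define

$$\Phi_k(\lambda)=\max_{0\le\theta\le1/2}\{\theta\lambda+k\log\cos(\beta\pi\theta)\},\qquad S_k(\lambda)=\exp\big(-2\Phi_k(\lambda)+\min(\lambda,0)/L\big).$$

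By strong concavity, the maximizer $\theta_k(\lambda)=\Phi_k'(\lambda)$ is $1/k$-Lipschitz. It vanishes for $\lambda\le0$, so $\log S_k$ is 1-Lipschitz. Using $\theta_k$ as a candidate in $\Phi_{k+1}$ gives

$$S_{k+1}\le\sec^2(\beta\pi\theta_k)\,S_k.\tag{15}$$

**Step 3: the first layer.** We have $S_1\le Ce^{-\lambda}$ and $\int S_1\le CL$. For $u=u_{S_1}$, Taylor's formula holds at each $\lambda$:

$$u(t)=u(-T_0)+(t+T_0)u'(-T_0)+\int_{-T_0}^{T_0}(t-r)_+u''(r)\,dr.$$

Here $|u'(-T_0)|^2=\int S_1$. The operator $\psi\mapsto\int\psi(r)u''(r)dr$ is bounded on $L^2[-T_0,T_0]$, by $S_1\le Ce^{-\lambda}$ and Plancherel's theorem. By (b), the curve

$$t\mapsto\big(((t-r)_+)_{|r|\le T_0},\,t\big)/\sqrt{2T_0+1}$$

lies in $\mathcal A_1$. Hence $cL^{-1}S_1$ is 1-reachable.

**Step 4: each further layer.** Consider the preactivations

$$t\longmapsto\Big(\sqrt{S_k(\mu)}\,e^{-\mu}g_{\theta_k(\mu)}(e^\mu t-r)\Big)_{|\mu|\le\mu_0,\ r\in\mathbb R}.$$

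By Plancherel's theorem in $r$, this curve and its positive part have the same pairwise distances as curves of the form $u_S$. As $\mu_0\to\infty$, the respective profiles increase to

$$S^{\rm in}(\lambda)=\int S_k(\lambda-z)a_{\theta_k(\lambda-z)}(z)\,dz,\qquad S^{\rm out}(\lambda)=\int S_k(\lambda-z)b_{\theta_k(\lambda-z)}(z)\,dz.$$

Both are at most $CS_k$. By (a) and (b), if $\sigma S^{\rm in}$ is $k$-reachable, then $\sigma S^{\rm out}$ is $(k+1)$-reachable.

Fix $\lambda$ and write $\theta=\theta_k(\lambda)$. The Lipschitz bounds of Step 2 give

$$\Big|\frac{S_k(\lambda-z)}{S_k(\lambda)}-e^{2\theta z}\Big|\le\frac{z^2+|z|}{k}e^{|z|},\qquad|\theta_k(\lambda-z)-\theta|\le\frac{|z|}k.$$

Combining these with the decay of $a_\theta,b_\theta$ and with (14) and (15), we obtain

$$S^{\rm in}\le(1+C/k)S_k,\qquad S^{\rm out}\ge(1-C/k)S_{k+1}.$$

For $k\le2C$, use an identity layer instead, which loses only a constant by (15). In all cases, if $\sigma S_k$ is $k$-reachable, then $\sigma e^{-C'/k}S_{k+1}$ is $(k+1)$-reachable. Multiplying these losses shows that $L^{-C}S_{L-2}$ is $(L-2)$-reachable.

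The Taylor coefficients of $-\log\cos$ are nonnegative, so $\beta^2\log\cos z\le\log\cos\beta z$ on $[0,\pi/2)$. It follows that

$$\beta^2\Phi_{L-1}(\log N)\le-\log\rho_L(N).$$

Also $\Phi_{L-2}\le\Phi_{L-1}+C$. Since $\log S_{L-2}$ is 1-Lipschitz, the following profile is $(L-2)$-reachable:

$$S(\lambda)=\sigma e^{-|\lambda-\log N|},\qquad\sigma=L^{-C}\rho_L(N)^{2+2\eta}.$$

**Step 5: the readout.** By (c) and Riemann sums over the unit sphere, $x\mapsto(u_S(\mathbf e\cdot x))_{\mathbf e}$ belongs to $\mathcal A_{L-2}$ on $K$. In the coordinates $\xi=e^\lambda\mathbf e$, this is the map

$$U(x)=\big(\sqrt{Z(\xi)}(e^{i\xi\cdot x}-1)\big)_\xi,\qquad Z(\xi)=c_nS(\log|\xi|)\,|\xi|^{-n-2}.$$

Note that $1/Z\le C\sigma^{-1}N^{n+2}(1+|\xi/N|^2)^{n+3}$.

Take a smooth nonnegative partition of unity $\sum_{j\in\mathbb Z^n}\chi_0(\cdot-j)=1$ with $\chi_0$ supported in $(-1,1)^n$. Put $F_j=(F+1/N)\chi_0(Nx-j)\ge0$, keeping the finitely many terms that meet $K$. Within each of the $2^n$ parity classes of $j$, the supports are disjoint. For one class and any real coefficients $c_j$,

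$$\int\frac{|\sum c_j\hat F_j|^2}{Z}\le\frac{CN^{n+2}}{\sigma}\sum_jc_j^2\sum_{|\alpha|\le n+3}N^{-2|\alpha|}\|\partial^\alpha F_j\|_2^2\le\frac C\sigma\sum_jc_j^2.$$

By Fourier inversion and duality, $(F_j(x)-F_j(0))_j$ is the image of $U(x)$ under an operator of norm at most $C\sigma^{-1/2}$. Thus $c\sqrt\sigma(F_j)_j\in\mathcal A_{L-2}$.

At each point at most one $F_j$ in the class is nonzero. For independent uniform signs $\epsilon_j$, this gives

$$\sum_jF_j=2\,\mathbb E\Big(\sum_j\epsilon_jF_j\Big)_+.$$

The map $(c_j)\mapsto\sum\epsilon_jc_j$ is an isometry into $L^2$, and expectation is a contraction. One more layer therefore produces the sum. Averaging the parity classes and subtracting a constant gives $c\sqrt\sigma F\in\mathcal A_{L-1}$.

This proves the theorem for $L\le L_0=\lceil\log^2N\rceil+1$. For larger $L$, use $L_0$ layers and pad with identities. This suffices because $\sec z\ge e^{z^2/2}$ implies $\rho_{L_0}(N)\ge e^{-1/(2\pi^2)}$. ∎

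**Corollary 5.5.** *Let $\gamma_L(N)$ be the infimum of the $\gamma$ for which every 1-Lipschitz function on $[0,1]^n$ is uniformly within $1/N$ of $\mathcal N(L,\gamma)$. For $L\ge3$, $N\ge64$ and $\eta>0$,*

$$c\,\rho_L(N)^{-1}\le\gamma_L(N)\le(\log N)^{C(n,\eta)}\rho_L(N)^{-1-\eta}.$$

*Proof.* For the lower bound, let $f$ be within $1/N$ of $(4/N)\sin(Nx_1/4)$, and restrict to the first axis. Put $r=4\pi/N$. The target's second difference with step $r$ is $(16/N)\sin(Nt/4)$. Hence the second difference of $f$ has $L^2[0,1/2]$ norm at least $4/N$. By (13), this norm is at most $C\gamma r\rho_L(1/r)$. Now use (7).

For the upper bound, subtract a constant and extend the target to a 1-Lipschitz function on $\mathbb R^n$ bounded by $\sqrt n$. Let $y_j$ be its mollification at radius $2^{-j}$. Up to a constant factor, $y_2$ and $y_j-y_{j-1}$ satisfy the hypotheses of Theorem 5.4 at frequencies $4$ and $2^j$. Sum until $2^j\ge2N$. By rule (c), the normalization levels add. ∎

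### 5.3 Case II: Estimated $\dot x$

Fix $n$, $\gamma>0$, $\delta>0$ and gains satisfying (5). We consider runs of (3) on $[0,1]$ under the following conditions.

- The initial network lies in $\mathcal N(L,\gamma)$, and $e_1(0)=e_2(0)=0$.
- Along the input, $|\Psi|\ge1$. The law divides by $|\Psi|^2$, and any fixed positive lower bound would serve.
- The path $x\in C^2(\mathbb R;\mathbb R^n)$ has $|\dot x|,|\ddot x|\le1$. The target has $|\dot y(0)|\le1$ and $|\ddot y|\le D_y$.
- The noise is measurable, with $|\nu|\le\delta$ and $|\int_0^t\nu|\le2\delta/\omega$. This includes $\delta\sin\omega t$.

The *worst mean error* $\mathcal M_L(\omega)$ is the supremum of $\mathbb E\int_0^1|e_1|dt$ under additive noise $\dot{\hat x}=\dot x+\nu$. Here the input is $x(t)+\zeta$, with an offset $\zeta$ uniform on $[0,1]^n$. The target and noise may depend on $\zeta$, but the initial network and $x$ may not.

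The *worst peak error* $\mathcal P_L(\omega)$ is the supremum of $\max_{[0,1]}|e_1|$ with no offset and with noise along the motion, $\dot{\hat x}=(1+\nu)\dot x$. Section 6 shows that additive noise with no offset admits no peak bound that decays with $\omega$.

In either model, (3) and (4) give $\frac d{dt}(|w|+|e_1|)\le C(1+|w|+|e_1|)$. By Gronwall's inequality,

$$|w|\le C,\qquad|\dot w|\le C/\inf|\Psi|.\tag{16}$$

Thus we do not need the last layer to remain normalized online.

**Lemma 5.6.** *Suppose $p_1=q+\dot P$ in (4), with $P$ absolutely continuous. Put $\tilde e_1=e_1-P$ and*

$$V=\tfrac23k_1|\tilde e_1|^{3/2}-\tilde e_1e_2+\tfrac{2}{3k_1^2}|e_2|^3.$$

*Then $V^{2/3}$ is comparable to $|\tilde e_1|+e_2^2$, and almost everywhere*

$$\dot V\le-cV^{2/3}+C(q^2+|P|).\tag{17}$$

*Proof.* Give $(\tilde e_1,e_2,P,q)$ the weights $(2,1,2,1)$. The function $V$ is $C^1$ and homogeneous of degree 3. It is positive definite by Young's inequality, which proves the comparison.

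First let $P=q=0$. With $a=k_1|\tilde e_1|^{1/2}\operatorname{sign}\tilde e_1$ and $b=e_2$,

$$\dot V=-(a-b)^2+k_1^{-2}(2b|b|-a|a|)\,\dot e_2.$$

By symmetry, take $a\ge0$ and $(a,b)\neq0$. If $a>0$ and $b>a/\sqrt2$, the second term is negative because $k_2>D_y$. Otherwise $a\ne b$ and $|2b|b|-a^2|\le2(a-b)^2$, so (5) again gives $\dot V<0$.

The largest value of $\dot V$ allowed by (4) is an upper semicontinuous function of $(\tilde e_1,e_2,P,q)$, homogeneous of degree 2. By compactness, there is $\epsilon>0$ such that it is at most $-cV^{2/3}$ whenever $q^2+|P|\le\epsilon V^{2/3}$. In the remaining region, both it and $V^{2/3}$ are $O(q^2+|P|)$. ∎

**Theorem 5.7.** *For every $\eta\in(0,1)$ there is $C$ such that, for all $L\ge3$ and $\omega\ge C$,*

$$(\log\omega)^{-C}\rho_L(\omega)^{2+\eta}\le\mathcal M_L(\omega)\le C\rho_L(\omega)^2,$$

$$(\log\omega)^{-C}h_L(\omega)^{2+\eta}\le\mathcal P_L(\omega)\le Ch_L(\omega)^2.$$

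*The lower bounds hold with a constant target, a straight input path and sinusoidal noise.*

*Proof.* **Upper bounds.** Write $p_1=-J\nu$, where $J=wD\Psi(x+\zeta)$ in the mean problem and $J=w\frac d{dt}\Psi(x)$ in the peak problem. Hold $w$ constant after $t=1$. Define

$$\bar J(t)=\omega\int_0^{1/\omega}J(t+r)\,dr,\qquad\bar\nu(t)=\int_0^t\nu.$$

Then $p_1=q+\dot P$, where

$$P=-\bar J\bar\nu,\qquad q=-(J-\bar J)\nu+\dot{\bar J}\bar\nu.$$

We have $P(0)=0$ and $|P|\le C/\omega$. With $\Delta_r(t)=|J(t+r)-J(t)|$,

$$q^2\le C\Big(\Delta_{1/\omega}^2+\omega\int_0^{1/\omega}\Delta_r^2\,dr\Big).$$

By (16), the change in $w$ contributes at most $Cr$ to $\Delta_r$.

In the mean problem, (12) and (7) give $\mathbb E\int_0^1(q^2+|P|)\le C\rho_L(\omega)^2$. Integrating (17) from $V(0)=0$ proves the bound on $\mathcal M_L$.

In the peak problem, let $h=h_L(\omega)$. By (13) with $N=\omega h$, and by (7), the forcing term in (17) has integral at most $C_1h^3$ on every interval of length at most $h$. Put $V_0=(C_1/c)^{3/2}h^3$. On any excursion above $V_0$ starting at $t_0$,

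$$V(t)\le V_0-C_1h^2(t-t_0)+C_1h^3\Big(\frac{t-t_0}h+1\Big)=V_0+C_1h^3.$$

Hence $|e_1|\le CV^{2/3}+|P|\le Ch^2$.

**Lower bounds.** Take $x(t)=(t,0,\dots,0)$, noise $\delta\sin\omega t$ in the first coordinate, and a constant target equal to the initial output. Use a network $f$ depending only on $x_1$.

Add to its last hidden layer a neuron with zero weights and a large bias $\Lambda$. This changes neither $f$ nor the spectral norms, and it ensures $|\Psi|\ge\Lambda$. By (16),

$$p_1=-\delta f'(t+\zeta_1)\sin\omega t+O(1/\Lambda),$$

with $\zeta=0$ in the peak problem. We use $p_1$ only through integrals against smooth functions. By integration by parts, these are continuous under uniform convergence of $f$. We may therefore let $\Lambda\to\infty$ and replace $f$ by a uniform limit $F$ of networks.

Apply Theorem 5.4 on $[0,2]$ with $\eta/2$ in place of $\eta$. Then $Q_L(N)\le(\log N)^CN^{3/4}$.

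*Mean error.* Put $A=\min(1,\gamma)/Q_L(2\omega)$ and $\Omega=K_0/A$, where $K_0$ is a large constant. For large $\omega$ we have $\Omega\le\omega$, so we may use

$$F(x)=\frac{A\cos((\omega+\Omega)x)}{\omega+\Omega}.$$

With $\alpha=(\omega+\Omega)\zeta_1$, the perturbation is

$$p_1=\tfrac12\delta A\big[\cos(\Omega t+\alpha)-\cos((2\omega+\Omega)t+\alpha)\big].$$

Multiply the first equation of (4) by $\sin^2(\pi t)\cos(\Omega t+\alpha)$ and integrate over $[0,1]$. The $p_1$ term is $\delta A(1/8+O(1/\Omega))$. The $e_2$ term is $O(1/\Omega)$, since $|e_2|,|\dot e_2|\le k_2$. Writing $\bar e=\int_0^1|e_1|$ and taking $K_0$ large, we get

$$\delta A/16\le2\Omega\,\bar e+k_1\sqrt{\bar e}.$$

Thus $\bar e\ge cA^2$ for every $\zeta$. With (7), this proves the lower bound on $\mathcal M_L$.

*Peak error.* Put $A=\min(1,\gamma)/Q_L(\omega h)\le h$. The dilation $f\mapsto hf(\cdot/h)$ changes only biases, so we may use $F(x)=A\cos(\omega x)/\omega$ on $[0,h]$. There $p_1=\delta A\sin^2\omega t$.

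Let $\ell=A\min(1,\delta/(4k_2))$. For large $\omega$ we have $\omega\ell\ge1$. Integrating (4) over $[0,\ell]$, with $e^*=\max|e_1|$, gives

$$\tfrac14\delta A\ell\le e^*+k_1\ell\sqrt{e^*}+\tfrac12k_2\ell^2.\tag{18}$$

The last term is at most $\delta A\ell/8$, so $e^*\ge cA^2$. Since $\rho_L(\omega h)=h$, the lower bound on $\mathcal P_L$ follows. ∎

## 6 Examples

Minimizing in (2) gives

$$\log\frac1{\rho_L(\omega)}=(L-1)\,\mathcal I\Big(\frac{\log\omega}{L-1}\Big),\qquad\mathcal I(v)=\frac v\pi\arctan\frac v\pi-\frac12\log\Big(1+\frac{v^2}{\pi^2}\Big).$$

*Depth at most of order $\log\omega$.* If $3\le L=o(\log\omega)$, then $\mathcal M_L=\omega^{-1+o(1)}$ and $\mathcal P_L=\omega^{-2/3+o(1)}$. If $L\sim a\log\omega$, then $\mathcal M_L=\omega^{-2a\mathcal I(1/a)+o(1)}$. For $a=1/\pi$, the decay exponent is $\frac12-\frac{\log2}\pi\approx0.279$.

*Intermediate depth.* If $\log\omega\ll L\ll\log^2\omega/\log\log\omega$, the minimizers in (2) tend to zero. Both errors equal

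$$\exp\Big(-(1+o(1))\frac{\log^2\omega}{\pi^2L}\Big).$$

*The threshold.* Each error tends to zero if and only if $L=o(\log^2\omega)$. For sufficiency, take $\theta=\min(1/4,L^{-1/2})$ in (2).

For necessity, suppose $L\ge a\log^2\omega$ along a subsequence, with $a>0$. Embed a bounded interval around zero in the plane, as parts of two opposite rays. Projection onto a half-plane takes one normalized ReLU layer. It can turn either ray toward the other by $\pi/(2m)$, shrinking it by $\cos(\pi/(2m))$ and fixing the other ray. After $m\ge2$ such steps on each ray, the rays coincide. Thus $2m$ layers compute $c_m|u|$, where

$$c_m=\cos^m(\pi/(2m))\ge e^{-\pi^2/(4m)}.$$

For $\omega\le N\le2\omega$, composing $j=O(\log\omega)$ shifted absolute values gives a triangle wave on $[0,2]$ with derivative $-\operatorname{sign}\sin Nx$. Take $m=\lfloor(L-1)/(2j)\rfloor$. Then $c_m^j$ is bounded below, so $\mathcal N(L,\gamma)$ contains this wave times a constant $A\in(0,1]$ independent of $\omega$.

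Use this wave in the two lower-bound arguments above. Inequality (18) still holds because $|\sin|\ge\sin^2$. In the mean argument, the first harmonic of the square wave multiplies the main term by $4/\pi$, and the others contribute $O(1/\omega)$. Both errors therefore stay bounded away from zero.

*Additive noise with no offset.* Take $f(x)=\gamma x_+$, with a constant neuron added as before. Let $x(t)=\omega^{-2}\sin\omega t$ and $\nu=-\delta\sin\omega t$. As $\Lambda\to\infty$, the perturbation tends to $\gamma\delta(\sin\omega t)_+$, whose mean is $\gamma\delta/\pi$. The argument for (18) gives a peak error bounded below independently of $\omega$. A single neuron suffices here because the path stays at its kink.

## 7 Conclusion

We determined how much the amplitude bound of [1] can be improved for rapidly oscillating derivative noise. Each spectrally normalized ReLU layer increases the seminorm of order $1+\theta$ by at most $\sec(\pi\theta)$, and wide networks sustain this rate through arbitrarily many layers. This fixes the exponents of the mean error, the peak error and the normalization level needed for a given accuracy. High-frequency noise is rejected by all such networks exactly when their depth is $o(\log^2\omega)$.

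The results are worst-case statements for fixed gains on a fixed horizon. Removing the logarithmic factors and $\eta$, and finding the width needed to attain the bounds, remain open.
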